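# From Weak to Strong Convergence at the Optimal Speed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Play can approach a mixed equilibrium weakly, through its empirical frequencies, or strongly, through the strategies used in each round. It is shown that every weakly convergent uncoupled learning rule can be converted into a strongly convergent one that selects the same equilibria. The conversion works in every finite game and needs no robustness property, side messages or shared randomness. Its almost-sure speed at a regular equilibrium is optimal, including the constant, for almost every game. The error is of order $t^{-1/2}$ if some player uses all of her actions, and of order $1/t$ at every other non-pure equilibrium. An exact trade-off between the speeds of weak and strong convergence is also proved.**

***Index Terms*—Games, Learning, Mixed Equilibria, Strong Convergence, Uncoupled Dynamics, Channel Capacity**

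## I. Introduction

Repeated play can lead to a mixed equilibrium in two senses. Under *weak* convergence, the empirical distribution of past actions approaches equilibrium. Under *strong* convergence, the strategies currently in use do so. Fictitious play (FP) often has the first property without the second [3], [4].

Swenson, Kar and Xavier [1] made FP strongly convergent by letting players best respond less and less often and otherwise sample from their own empirical distribution. They asked which other algorithms can be adapted. Their extension [2] covers FP-type algorithms that are robust to vanishing errors. It assumes that players can recognize deliberate best responses, for instance through a tag attached to each action. Three questions remain. Can every weakly convergent rule be converted using observed actions alone? How fast can the passage from learning to implementation be? What does it cost?

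We answer all three for players who know their own payoffs and observe realized actions.

1. **Every rule can be converted** (Theorem 1). In every finite game where the original rule converges weakly, the new one converges strongly, with the same law of limit points.

2. **The converted rule is as fast as any rule can be** (Theorems 1 and 2). At a regular limit $p$ it satisfies
$$\limsup_{t\to\infty}t^{\alpha(p)}d(g(t),p)\le c(p)\quad\text{a.s.},$$
where $g(t)$ is the current strategy profile, $d$ is total variation distance, and $\alpha(p)\in\{\frac12,1\}$ and $c(p)$ are explicit. For every rule, the reverse inequality holds in almost every game.

3. **No rule is fast in both senses** (Theorem 3). At a non-pure equilibrium, a strong error of order $t^{-r}$ with $0<r<\frac12$ forces a weak error of order at least $t^{r-1}\log t$. We find the least possible product of the two constants.

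For example, take $2\times2$ games with a unique, completely mixed equilibrium, in which player $i$ gives probability $\pi_i$ to her first action. The optimal error is $\max_i\sqrt{\pi_i(1-\pi_i)/t}$. If each player receives one additional, strictly dominated action, the optimal error drops to $e/t$.

The reason is that a mixing player must reveal what makes her indifferent while staying near equilibrium. A deviation of size $\delta$ inside her support carries information of order $\delta^2$ per round. A deviation to an unused action carries information of order $\delta$.

The conversion signals payoff information through actions. It is an asymptotic possibility result rather than a model of behavior. The lower bounds apply to all rules, whether or not they signal deliberately.

Related research obtains strong convergence for particular algorithms, including smoothed and actor-critic forms of FP [4], [5]. Search procedures reach approximate equilibria in all games [6] and exact equilibria in generic games [7], without optimal rates. Cai et al. [8] convert average-iterate into last-iterate convergence when utilities are linear in the opponents' joint strategy and exact payoff vectors are observed. Recent sharp rates concern zero-sum games with bandit feedback [9]–[11], or a known $2\times2$ game under regret and memory constraints [12]. The last of these also signals through actions. Theorem 2 covers general $n$-player games and places no constraint on regret or memory.

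Several ideas are borrowed. Hart and Mansour [13] treat uncoupled learning as communication. Our lower bound adapts Rissanen's counting argument [14]. The two information rates are familiar from covert communication [15] and the Poisson channel [16]. The construction uses confirmation and retransmission [17] and quantized residuals of shrinking range [18]. Theorem 3 uses an Erdős–Rényi window argument [19] and an exponential balancing potential [20].

Section II gives the model and the constants. Section III describes the conversion and proves the theorems. Section IV concludes, and four lemmas are proved in the appendix.

## II. Preliminaries

### A. Setup and Notation

There are $n\ge2$ players with finite action sets $A_i$, where $|A_i|\ge2$. Actions are identified with the vertices of the simplex $\Delta_i$. A game is a tuple $u=(u_i)$ of payoff functions with values in $[0,1)$, extended multilinearly. Its set of Nash equilibria is $NE$. Define
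$$d(x_i,y_i)=\max_{B\subseteq A_i}|x_i(B)-y_i(B)|,\qquad d(x,y)=\max_i d(x_i,y_i),$$
$$G_u(x)=\max_i\Big[\max_{a\in A_i}u_i(a,x_{-i})-u_i(x)\Big].$$

Let $h_t=(a(1),\dots,a(t-1))$ be the history before round $t$. Under a *learning rule*, player $i$ draws $a_i(t)$ from a strategy $g_i(t)$ that is a measurable function of $u_i$, $h_t$ and a private random seed. The seeds are independent, and their law does not depend on $u$. Given the seeds and $h_t$, the players draw independently. A rule may depend on the action sets and on the player's index.

Put $q(t)=\frac1t\sum_{s\le t}a(s)$. Convergence is *weak* if $d(q(t),NE)\to0$ and *strong* if $d(g(t),NE)\to0$. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $C$ denotes constants that may change from line to line.

### B. Regular Equilibria

For $S=\prod_iS_i$, let $\Delta(S)$ be the set of profiles with support exactly $S$. Let $a_i^0$ be the first action of $S_i$, and set
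$$F_u^S(x)=\big(u_i(a,x_{-i})-u_i(a_i^0,x_{-i})\big)_{i,\ a\in S_i\setminus\{a_i^0\}}.$$
Player $i$ can compute her own $|S_i|-1$ coordinates.

An equilibrium $p$ with support $S$ is *regular* if every action outside $S_i$ is strictly suboptimal and the derivative of $F_u^S$ along $\Delta(S)$ is invertible at $p$. By Harsanyi's theorem [21], Lebesgue-almost every game has finitely many equilibria, all regular. In such a game weak convergence implies that $q(t)$ has a single limit, because its steps tend to zero.

We use two facts about a regular equilibrium $p$.

- **(R1)** Every game $v$ near $u$ has exactly one equilibrium $p(v)$ in a fixed neighborhood of $p$. It is regular, has support $S$, and depends smoothly on $v$.
- **(R2)** For $x$ near $p$,
$$d(x,p)\le C\Big(\|F_u^S(x)\|+\sum_ix_i(A_i\setminus S_i)\Big)\le C'G_u(x).$$

The inverse function theorem gives (R1) and the first inequality of (R2). The second holds because, near $p$, actions in $S_i$ have probabilities bounded below and the other actions have payoff shortfalls bounded below.

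### C. The Optimal Exponent and Constant

For any profile $p$, let $s_i$ be the size of the support of $p_i$, and let $k_i=|A_i|-s_i$. If $k_i=0$, let $H_i$ be the sum of the reciprocals of the two smallest entries of $p_i$. For $k\ge1$, put
$$w_k=\min\{1/e,1/k\},\qquad \kappa(k)=kw_k\log(1/w_k)=\begin{cases}k/e,&k=1,2,\\ \log k,&k\ge3.\end{cases}$$
Define
$$
\begin{aligned}
\alpha(p)&=\tfrac12,& c(p)&=\max_{i:\,k_i=0}\sqrt{(s_i-1)/H_i},&&\text{if some }k_i=0,\\
\alpha(p)&=1,& c(p)&=\max_i\,(s_i-1)/\kappa(k_i),&&\text{otherwise.}
\end{aligned}\tag{1}
$$
The function $c$ is bounded, and it is locally Lipschitz on each $\Delta(S)$. It vanishes exactly at pure profiles.

## III. Strong Convergence for an Arbitrary Learning Rule

Fix a learning rule $\Psi$. After adding independent uniform variables to the seeds, we may assume that its actions are deterministic functions of own payoffs, own seed and history. Write $\tilde a(1),\tilde a(2),\dots$ for the resulting run and $\tilde q(j)$ for its empirical distribution. The converted rule $\Psi^*$ simulates one round of this run per epoch.

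Set
$$T_j=\lceil e^{j^2}\rceil,\qquad b_j=\lceil j^{3/2}\rceil,\qquad \rho_j(x)=\exp\big(-\alpha(x)j^2-j^{3/2}\big).$$
Epoch $j$ consists of the rounds $T_j\le t<T_{j+1}$. Let $v^j$ be $u$ truncated to $b_j$ binary digits. A profile $x$ with support $S$ is called

- *$j$-close* if $d(x,\tilde q(j))\le G_{v^j}(\tilde q(j))^{1/2}+1/j$;
- *$j$-accurate* if $\|F_u^S(x)\|\le\rho_j(x)$.

At the start of epoch $j$, the history will determine $\tilde a(1),\dots,\tilde a(j)$, the game $v^j$, and a $j$-close profile $x^j$. To initialize, fix a large $j_0$ depending only on the action sets. Before $T_{j_0}$ the players play $j_0$ rounds of $\Psi$ and spell out $v^{j_0}$, using two actions as binary digits. They set $x^{j_0}=\tilde q(j_0)$.

In epoch $j\ge j_0$, write $x=x^j$ and evaluate $S,s_i,k_i,\alpha,\rho_j,\rho_{j+1}$ at $x$. The epoch has three stages.

**1) Transmission.** This stage occupies all but the last $j^8$ rounds. The message of player $i$ consists of:

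- her next simulated action $\tilde a_i(j+1)$;
- digits $b_j+1,\dots,b_{j+1}$ of her payoffs;
- her coordinates of $F_u^S(x)$, clipped to $[-\rho_j,\rho_j]$ and rounded to the nearest multiples of $\rho_{j+1}$.

The number $M_i$ of possible messages satisfies
$$\log M_i\le2\alpha(s_i-1)j+O(\sqrt j).\tag{2}$$

Let $\delta_t=(c(x)+j^{-1/4})t^{-\alpha}$. The *letters* available to player $i$ in round $t$ are $x_i$ and those of the following vectors that belong to $\Delta_i$:
$$
\begin{aligned}
&x_i\pm\delta_t(a'-a''),&&\text{if }k_i=0,\\
&(1-\delta_t)x_i+\delta_ta\quad(a\notin S_i),&&\text{if }k_i\ge1.
\end{aligned}\tag{3}
$$
Here $a',a''$ are her two least likely actions. A code assigns a sequence of letters to each message and decodes a message from her realized actions. She plays according to a publicly fixed code that minimizes the largest error probability.

Let $\hat F$ be the decoded residual vector, and let $J$ be the derivative of $F^S_{v^j}$ along $\Delta(S)$ at $x$. The candidate for the next profile is $x'=x-J^{-1}\hat F$.

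**2) Confirmation.** Each player sends one *quiet bit* by the method of Lemma 1. Such a bit is always decoded correctly. With high probability, sending $0$ requires no deviation from $x_i$, and sending $1$ requires a deviation of at most $1/j$. She sends $0$ exactly when:

- her message was decoded correctly;
- $x'$ is defined, lies in $\Delta(S)$, and is $(j+1)$-close according to the decoded data;
- her coordinates of $F_u^S(x')$ are at most $\rho_{j+1}$ in absolute value.

If all bits are $0$, then $x^{j+1}=x'$.

**3) Repair.** If some bit is $1$, each player sends $\tilde a_i(j+1)$ and the first $j^3$ digits of her payoffs by quiet bits. This takes $O(j^7)$ rounds. The players select an equilibrium of the announced game nearest to $\tilde q(j+1)$. It becomes $x^{j+1}$ if it is $(j+1)$-close. Otherwise $x^{j+1}=\tilde q(j+1)$.

In unused rounds the players play $x$. The public state has finitely many possible values in each epoch, so all ties can be resolved in advance. Thus $\Psi^*$ is a learning rule.

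### A. Main Results

**Theorem 1.** *For every rule $\Psi$ and every game, the run simulated by $\Psi^*$ has exactly the law of a run of $\Psi$. Almost surely, the strategies $g(t)$ of $\Psi^*$ satisfy the following.*

*(i) If $d(\tilde q(j),NE)\to0$, then $g(t)$ and $\tilde q(j)$ have the same limit points. In particular, $d(g(t),NE)\to0$.*

*(ii) If $\tilde q(j)$ converges to a regular equilibrium $p$, then*
$$\limsup_{t\to\infty}t^{\alpha(p)}d(g(t),p)\le c(p).$$

*Proof:* Every decoding error in the transmission stage causes a repair, and repairs are error-free. By induction, the public state always contains the true simulated run, the true $v^j$ and a $j$-close profile. This proves the statement about the law. Now fix the game and the seeds, so that $\tilde q(j)$ is deterministic.

The exceptional events of Lemma 1 have total probability $O(j^34^{-j})$ in epoch $j$. Almost surely only finitely many occur. After that, $d(g(t),x^j)\le\max\{\delta_t,1/j\}$ throughout epoch $j$. If $d(\tilde q(j),NE)\to0$, then $G_{v^j}(\tilde q(j))\to0$, and closeness gives $d(x^j,\tilde q(j))\to0$. This proves (i).

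For (ii), let $S$ be the support of $p$. The following hold for all large $j$.

(a) *A $j$-close, $j$-accurate profile $x$ has support $S$ and satisfies $d(x,p)\le C\rho_j$.* Closeness puts $x$ near $p$, so its support contains $S$. Any additional action would be worse than the actions of $S_i$ by a fixed amount, which contradicts accuracy. Now apply (R2).

(b) *Every profile within $1/(2j)$ of $p$ is $j$-close.* Indeed, (R2) gives
$$d(\tilde q(j),p)\le CG_{v^j}(\tilde q(j))+C2^{-b_j}\le G_{v^j}(\tilde q(j))^{1/2}+\frac1{2j}.$$

By (R1) and (b), a repair in a late epoch $j$ produces a profile in $\Delta(S)$ within $O(2^{-j^3})$ of $p$. This profile is $(j+1)$-accurate. A confirmed candidate is $(j+1)$-accurate by definition. Hence (a) applies to $x^j$ for all large $j$, whatever actions were realized.

Suppose all messages of a late epoch are decoded correctly. No clipping occurs, so $\|F_u^S(x)-\hat F\|\le\rho_{j+1}/2$. Also $J^{-1}$ is bounded, so $x'-x=O(\rho_j)$. Thus $x'\in\Delta(S)$, and $x'$ is $(j+1)$-close by (b). Taylor's formula gives
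$$F_u^S(x')=F_u^S(x)-\hat F+O\big(2^{-b_j}\rho_j+\rho_j^2\big).$$
The last term is $o(\rho_{j+1})$, since $\rho_j/\rho_{j+1}=e^{O(j)}$. Therefore $x'$ is $(j+1)$-accurate and every confirmation bit is $0$.

By Lemma 2, the probabilities of decoding errors are summable over epochs. Almost surely, all late confirmation bits are $0$. For $t$ in a late epoch $j$,
$$d(g(t),p)\le(c(x^j)+j^{-1/4})t^{-\alpha(p)}+C\rho_j.$$
Finally, $c(x^j)\to c(p)$ and $\rho_jT_{j+1}^{\alpha(p)}\to0$. ∎

A *bonus* adds a constant to a player's payoff whenever she uses a specified action. The next theorem applies to any linear space of games that is closed under bonuses, restricted to payoffs in $[0,1)$. Examples are the space of all games and the space of exact potential games.

**Theorem 2.** *Fix any learning rule and any such space. For Lebesgue-almost every game in the space, almost surely, every regular equilibrium $p$ satisfies*
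$$\limsup_{t\to\infty}t^{\alpha(p)}d(g(t),p)\ge c(p).$$

*Proof:* By Fubini's theorem we may fix the seeds. By (R1), the regular equilibria of all games are covered by countably many Lipschitz branches $u\mapsto p(u)$, which can be taken arbitrarily small. On each branch the support $S$ is constant and the positive probabilities are bounded below.

If the asserted inequality fails, then for some rational $\gamma>0$ and some integer $T$ the event
$$E=\{d(g(t),p(u))\le\gamma t^{-\alpha}\text{ for all }t\ge T\}$$
occurs with $\gamma<c(p(u))$. By (1), after shrinking the branch, some player $i$ falls under one of two cases:

- **Case A:** $\alpha=\frac12$, $k_i=0$, and $\gamma^2H<s_i-1$, where $H$ bounds $H_i$ on the branch.
- **Case B:** $\alpha=1$ and $\gamma\kappa(k_i)<s_i-1$.

Fix these countably many choices. It suffices to show that $E$ is null for almost every game on the branch.

Vary only the bonuses $\theta\in\mathbb R^{s_i-1}$ on the actions of $S_i\setminus\{a_i^0\}$, over a bounded set $\Theta$. Write $p(\theta)$ for the equilibrium and $P_\theta$ for the law of play. By Fubini's theorem again, it suffices to prove $P_\theta(E)=0$ for almost every $\theta$.

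*Information required.* Let $u_i$ denote the payoff without bonuses. Indifference gives
$$\theta_a=u_i(a_i^0,p_{-i}(\theta))-u_i(a,p_{-i}(\theta)).$$
Define $\hat\theta(h_t)$ by substituting $g_{-i}(t)$ for $p_{-i}(\theta)$. This is a function of the history alone, because the other players' rules do not involve $\theta$. At any history where the bound defining $E$ holds,
$$\|\hat\theta(h_t)-\theta\|\le Ct^{-\alpha}.\tag{4}$$

Let $\phi(h)\in\Delta_i$ have full support and not depend on $\theta$. Let $Q$ be the law of play when player $i$ uses $\phi$, and put
$$\Lambda_t=\sum_{s<t}\log\frac{g_i(s)(a_i(s))}{\phi(h_s)(a_i(s))}.$$
Then $P_\theta(h_t)=e^{\Lambda_t}Q(h_t)$. For each history, the parameters satisfying (4) have volume $O(t^{-\alpha(s_i-1)})$. Summing over histories gives
$$\int_\Theta P_\theta\big(\text{(4) holds and }\Lambda_t\le z\big)\,d\theta\le Ce^zt^{-\alpha(s_i-1)}.$$
Take $t=2^l$ and $z=\alpha(s_i-1)\log t-2\log l$. By the Borel–Cantelli lemma, for almost every $\theta$,
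$$\limsup_t\frac{\Lambda_t}{\log t}\ge\alpha(s_i-1)\quad\text{a.s. on }E.\tag{5}$$

*Information available.* The conditional mean of the round-$t$ increment of $\Lambda$ is the relative entropy $D_t=D(g_i(t)\,\|\,\phi(h_t))$. We choose $\phi$ to make it small.

In Case A, choose $\zeta>0$ with $(\gamma+\zeta)^2H<s_i-1$. Lemma 3 provides an estimator $\tilde\theta(h)\in\Theta$ such that $\phi(h)=p_i(\tilde\theta(h))$ satisfies
$$d(g_i(t),\phi(h_t))\le(\gamma+\zeta)t^{-1/2}$$
for all large $t$, almost surely on $E$. The zero-sum vectors $z$ with total variation at most $1$ form a polytope with vertices $a'-a''$. The convex function $\sum_az_a^2/\phi(a)$ is therefore at most $H$ on this polytope. Taylor's formula yields
$$D_t\le\frac{H(\gamma+\zeta)^2}{2t}+O(t^{-3/2}).$$

In Case B, write $k=k_i$ and $y=\gamma w_k$. Let $\tilde\theta(h_t)$ be a point of $\Theta$ satisfying (4), or an arbitrary point if there is none. For large $t$ set
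$$\phi(h_t)=\Big(1-\frac{ky}t\Big)p_i(\tilde\theta(h_t))+\frac yt\sum_{a\notin S_i}a,$$
and let $\phi$ be uniform in earlier rounds. On $E$, the probabilities given by $g_i(t)$ and $\phi(h_t)$ differ by $O(1/t)$. For $a\notin S_i$, write $g_i(t)(a)=z_a/t$, so that $z_a\ge0$ and $\sum z_a\le\gamma$. Expanding the terms with $a\in S_i$ gives
$$D_t=\frac1t\sum_{a\notin S_i}\Big(z_a\log\frac{z_a}y-z_a+y\Big)+O(t^{-2}).$$
The sum is convex in $z$. Its values at the vertices are $\gamma kw_k$ and $\gamma(\log(1/w_k)-1+kw_k)$. Both are at most $\gamma\kappa(k)$.

In either case $\limsup_t tD_t<\alpha(s_i-1)$ almost surely on $E$. The same expansions show that the increments of $\Lambda$ have conditional second moments $O(1/t)$ there. Since $\sum_t1/(t\log^2t)<\infty$, the martingale strong law gives
$$\Lambda_t=\sum_{s<t}D_s+o(\log t)\quad\text{a.s. on }E.$$
This contradicts (5) unless $P_\theta(E)=0$. ∎

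An exceptional set of games is unavoidable, since a rule may simply play an equilibrium of one fixed game. Theorem 2 concerns distance to a single equilibrium. It does not cover the distance to $NE$ of a process that moves forever among different equilibria.

Order equilibria by speed: a larger $\alpha$ is faster, and for equal $\alpha$ a smaller $c$ is faster.

**Corollary 1.** *There is one rule which, in almost every game, converges almost surely to a fastest equilibrium $p$, with $\limsup_t t^{\alpha(p)}d(g(t),p)=c(p)$. No rule converges to an equilibrium with a better exponent or constant on a set of games of positive measure without pure equilibria.*

*Proof:* Let $\Psi$ spell out payoff digits in the rounds that are perfect squares. In other rounds, when $b$ digits of every payoff are known, it plays an equilibrium of the truncated game. Among the equilibria with the largest exponent and with constant within $1/b$ of the smallest for that exponent, it chooses one nearest to its previous choice.

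Suppose all equilibria of the true game are regular. By (R1) and compactness, the eligible equilibria are eventually exactly the perturbations of its fastest equilibria. The choice then stays on one branch, and $\Psi$ converges weakly by the martingale strong law. Apply Theorems 1 and 2. ∎

### B. The Trade-off Between Weak and Strong Convergence

For a non-pure profile $p$, define
$$\sigma^2(p)=\max_i\max_{B\subseteq A_i}p_i(B)(1-p_i(B)).$$
Below, $q(t)$ is the empirical distribution of all actions actually played.

**Theorem 3.** *Let $0<r<\frac12$ and $\beta>0$.*

*(i) For every rule, game and non-pure profile $p$, almost surely,*
$$\limsup_t t^rd(g(t),p)\le\beta\quad\Longrightarrow\quad\limsup_t\frac{t^{1-r}}{\log t}\,d(q(t),p)\ge\frac{(\frac12-r)\sigma^2(p)}\beta.$$

*(ii) Every rule $\Psi$ has a conversion that satisfies Theorem 1(i) and attains equality in both bounds, almost surely, whenever the simulated run converges weakly to a non-pure regular equilibrium $p$.*

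*Proof:* (i) Fix $\gamma>\beta$ and $T$. It suffices to consider runs on which $d(g(t),p)\le\gamma t^{-r}$ for all $t\ge T$. Replace $g(t)$ by $p$ whenever this bound fails. Those runs are unaffected, so we may assume that the bound always holds.

Choose $i$ and $B$ attaining $\sigma^2=\sigma^2(p)$, and put $X_t=t(q_i(t)(B)-p_i(B))$. Fix $\zeta\in(0,1)$. For a large power of two $K$, set
$$\delta=\gamma K^{-r},\qquad z=(1-\zeta)\frac{(\frac12-r)\sigma^2\log K}{\delta},\qquad W=\lceil z/\delta\rceil.$$
The interval $(K,(1+\zeta)K]$ contains $K^{1-2r+o(1)}$ disjoint windows of length $W$.

At the start of a window, let $B'=B$ if $X\ge0$, and $B'=A_i\setminus B$ otherwise. Conditionally on the past, the number of plays in $B'$ during the window dominates a binomial variable with parameters $W$ and $p_i(B')-\delta$. If this variable exceeds its mean by $z+\delta W$, then $|X|\ge z$ at the end of the window.

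That deviation is of order $\sqrt{\log K}=o(W^{1/6})$ standard deviations. The normal approximation to binomial tails therefore gives it probability
$$\exp\big(-(1+o(1))\,2z\delta/\sigma^2\big)=K^{-(1-\zeta)(1-2r)+o(1)}.$$
All windows fail with probability at most $\exp(-K^{\zeta(1-2r)+o(1)})$, which is summable over $K$. Apply the Borel–Cantelli lemma, and let $\zeta\downarrow0$ and $\gamma\downarrow\beta$.

(ii) Modify $\Psi^*$ as follows. Use $\rho_j=\exp(-j^2-j^{3/2})$ and $\delta_t=\beta t^{-r}$. Confine transmission to the first $W_j=\lceil j^{3/2}T_j^{2r}\rceil$ rounds of the epoch, increasing $j_0$ if necessary. Call the freed rounds *steering rounds*.

Let $Y_i$ be the sum of $a_i(s)-x_i$ over the steering rounds since the last repair, each term using the profile $x$ of its epoch. Let $a^+$ and $a^-$ maximize and minimize $Y_i$ on the support of $x_i$. In a steering round, player $i$ uses
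$$x_i+\delta_t(a^--a^+)\tag{6}$$
if this is a probability vector, and $x_i$ otherwise.

Now $\log M_i=O(j)$, while the total information $I$ in Lemma 2 is at least a constant times $j^{3/2}$. The proofs of Lemma 2 and Theorem 1 thus still apply. They give Theorem 1(i) and, at a regular limit, finitely many repairs and $\limsup_t t^rd(g(t),p)\le\beta$.

Since $\sum_jT_{j+1}\rho_j<\infty$, the steering rounds contribute $Y_i(t)+O(1)$ to $t(q_i(t)-p_i)$. There are $O(W_j)$ other rounds up to the end of epoch $j$. Their conditional means contribute $O(j^{3/2}T_j^r)$. By Azuma's maximal inequality and Borel–Cantelli, their martingale part is almost surely
$$O\big(\sqrt{W_j\log W_j}\big)=O(j^{7/4}T_j^r).$$
For $t$ in epoch $j$, both terms are $o(t^r\log t)$.

Fix the seeds and a large epoch $j_1$, and freeze $Y_i$ just before the first repair from that epoch on. Supports do not change between repairs, so this process is supported on $S_i$ and Lemma 4 applies. Almost surely no freezing occurs for some $j_1$. This bounds the weak error above by the constant in (i). Part (i), applied also to rational values below $\beta$, forces equality in both bounds. ∎

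## IV. Conclusions

When actions are observed, any weakly convergent rule can be made strongly convergent without changing the equilibria it selects. The best possible speed is determined by how much a player must reveal and how much she can reveal while staying near equilibrium. Staying that close also limits her ability to correct sampling noise, which slows the empirical distribution.

Two questions remain open here. One is whether a simple best-response rule can attain the constants in (1) without explicit coding. The other is the exact speed of processes that alternate among several equilibria.

## V. Appendix

### A. Intermediate Results

**Lemma 1.** *Given a public strategy $x_i$, player $i$ can send one bit without error in $j^4+2j$ rounds. Except on an event of probability $O(4^{-j})$, uniformly in $x_i$, her strategy equals $x_i$ throughout if the bit is $0$, and stays within $1/j$ of $x_i$ if it is $1$.*

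*Proof:* Let $a$ be a least likely action, so $x_i(a)\le\frac12$. For $j^4$ rounds she plays $x_i$ to send $0$, or $(1-\frac1j)x_i+\frac1ja$ to send $1$. The provisional bit is $1$ if the frequency of $a$ exceeds $x_i(a)+1/(4j)$. By Hoeffding's inequality it is wrong with probability at most $e^{-j^2/8}$.

Fix a word of length $2j$ that alternates between two actions. The provisional bit is reversed exactly when her last $2j$ actions spell this word. If the provisional bit is wrong, she plays the word. Otherwise she plays $x_i$, except that she spoils the final letter if the first $2j-1$ letters happen to match. Such a match has probability at most $4^{-(j-1)}$. The final bit is always correct. ∎

**Lemma 2.** *Fix $p\in\Delta(S)$. There is $\nu>0$ such that, for all $x\in\Delta(S)$ near $p$ and all large $j$, each transmission code has error probability at most $2e^{-\nu\sqrt j}$ for every message.*

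*Proof:* We use Feinstein's lemma in the form of [22, Theorem 1]. For a finite channel and any input distribution, let $\iota=\log(P(\text{output}\mid\text{input})/P(\text{output}))$. For every $M$ and $z>0$, some code with $M$ messages has maximal error probability at most
$$P(\iota\le\log M+z)+e^{-z}.$$

Choose letters independently across rounds, so that $\iota=\sum_t\iota_t$ is a sum of independent terms.

If $k_i=0$, use the two letters in (3) with equal probability. The output distribution is $x_i$. Hence $\iota_t=O(\delta_t)$ and
$$\mathbb E\iota_t=\tfrac12H_i\delta_t^2+O(\delta_t^3),$$
with $H_i$ evaluated at $x$.

If $k=k_i\ge1$, use each letter in (3) with probability $w_k$, and $x_i$ with the remaining probability. An unused action appears with probability $kw_k\delta_t$, and then $\iota_t=\log(1/w_k)$. On other outputs $\iota_t=O(\delta_t)$, and their contribution to the mean is
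$$kw_k(1-\delta_t)\log\frac{1-\delta_t}{1-kw_k\delta_t}+(1-kw_k)\log\frac1{1-kw_k\delta_t}=O(\delta_t^2).$$
Thus $\mathbb E\iota_t=\kappa(k)\delta_t+O(\delta_t^2)$.

In both cases the $\iota_t$ are uniformly bounded and $\operatorname{Var}\iota\le CI$, where $I=\mathbb E\iota$. The sum of $1/t$ over the transmission rounds is $2j+O(1)$. Consequently:

- if $k_i=0$, then $I=H_i(c(x)+j^{-1/4})^2j+O(1)$;
- if $\alpha=1$, then $I=2\kappa(k_i)(c(x)+j^{-1/4})j+O(1)$;
- if $k_i\ge1$ and $\alpha=\frac12$, then $I$ grows faster than every power of $j$.

By (1) and (2), the surplus $L=I-\log M_i$ is at least $j^{3/4}/C$. Also $I\le L+Cj$. Take $z=L/2$. Bernstein's inequality bounds the error probability by
$$\exp\Big(-\frac{L^2}{C(L+j)}\Big)+e^{-L/2}\le2e^{-\nu\sqrt j}.\qquad∎$$

With three or more players, $p_i(\theta)$ may depend on player $i$'s own payoffs. The estimate (4) is then too coarse to give the exact constant. The next lemma improves it.

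**Lemma 3.** *In Case A of Theorem 2, for every $\zeta>0$ there is a function $\tilde\theta(h)\in\Theta$ such that, for every $\theta$, $P_\theta$-almost surely on $E$,*
$$d\big(p_i(\tilde\theta(h_t)),p_i(\theta)\big)\le\zeta t^{-1/2}\quad\text{for all large }t.$$

*Proof:* For a history $h$ before round $t$, start the rule with parameter $\theta$ at $h$. Let $e_\theta(h)$ be the probability that $d(g(s),p(\theta))\le\gamma s^{-1/2}$ for all $s\ge t$. For $\eta\in(0,1)$ put
$$\Theta(h)=\{\theta\in\Theta:e_\theta(h)\ge1-\eta\}.$$
By Lévy's zero–one law, the true parameter eventually belongs to $\Theta(h_t)$, almost surely on $E$. We show that this set has small diameter.

Let $\theta,\theta'\in\Theta(h)$. Both satisfy (4) at $h$, so $d(p(\theta),p(\theta'))\le Ct^{-1/2}$. For each parameter, replace player $i$'s strategy by her equilibrium strategy wherever it violates the bound. Fix an integer $M\ge2$, and let $P,P'$ be the resulting laws of $h_{Mt}$, starting from $h$. Histories along which the original rule obeys the bound keep their probabilities. Hence
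$$P\big(\|\hat\theta(h_{Mt})-\theta\|\le C(Mt)^{-1/2}\big)\ge1-\eta,\tag{7}$$
and likewise for $P'$ and $\theta'$.

For large $t$, the two modified strategies of player $i$ have entries bounded below and differ by $O(t^{-1/2})$ at every history. Their affinity $\sum_a\sqrt{g_i(a)g_i'(a)}$ is thus at least $1-C_1/t$, with $C_1$ independent of $M$ and $\eta$. The other players' strategies coincide. Backward induction gives
$$\sum_{h'}\sqrt{P(h')P'(h')}\ge(1-C_1/t)^{Mt}\ge e^{-2C_1M}.$$

If $\|\theta-\theta'\|>2C(Mt)^{-1/2}$, the two events in (7) are disjoint. By Cauchy–Schwarz, the affinity of $P$ and $P'$ is then at most $2\sqrt\eta$. Choosing $2\sqrt\eta<e^{-2C_1M}$ rules this out.

Thus $\Theta(h)$ has diameter at most $2C(Mt)^{-1/2}$. Let $\tilde\theta(h)$ be any of its points, or an arbitrary point of $\Theta$ if it is empty. Since $p_i(\cdot)$ is Lipschitz, a large $M$ proves the lemma. ∎

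**Lemma 4.** *Let $p$ be non-pure with support $S$. Let $Y(t)\in\mathbb R^{S_i}$ be adapted, have coordinates summing to zero, and be bounded at its initial time. In each round, by a predictable choice, it either stays fixed or increases by $a_i(t)-x_i(t)$, where $a_i(t)$ is drawn from (6) with $\delta_t=\beta t^{-r}$. Suppose $x_i(t)$ is predictable, is supported on $S_i$, and tends uniformly to $p_i$. Then*
$$\limsup_t\frac{\max_{B\subseteq S_i}|Y(t)(B)|}{t^r\log t}\le\frac{(\frac12-r)\sigma^2(p)}\beta\quad\text{a.s.}$$

*Proof:* Fix $\zeta\in(0,1)$ and put
$$\lambda_t=\frac{2(1-\zeta)\delta_t}{\sigma^2(p)},\qquad\Phi_t=\sum_{B\subseteq S_i}e^{\lambda_tY(t)(B)}.$$
Pairing each set with its complement writes $\Phi_t$ as a sum of hyperbolic cosines. Decreasing $\lambda_t$ therefore cannot increase it.

Consider a late round in which $Y$ moves, and abbreviate $\lambda=\lambda_t$, $\delta=\delta_t$. The increment of $Y(B)$ has conditional mean in $\{-\delta,0,\delta\}$ and second moment at most $\sigma^2(p)+o(1)$. So the term of $B$ is multiplied in expectation by at most $1+2\lambda\delta$. If $a^+\in B$ and $a^-\notin B$, the factor is at most $1-\zeta\lambda\delta/2$.

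Let $y=\max_BY(B)$. Then $Y(a^+)\ge y/s_i$ and $Y(a^-)\le-y/s_i$. Every set that omits $a^+$ or contains $a^-$ thus has $Y(B)\le y-y/s_i$. Such sets carry at most a fraction $2^{s_i}e^{-\lambda y/s_i}$ of the potential.

If $\lambda y$ exceeds a suitable constant, the expected change is therefore nonpositive. Otherwise the potential is bounded and its expected increase is $O(\delta^2)$. In all cases,
$$\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}+Ct^{-2r}.$$

Apply the maximal inequality to the nonnegative supermartingale $\Phi_t+C\sum_{t<s\le2^l}s^{-2r}$, started at a fixed late round. It gives
$$P\Big(\max_{t\le2^l}\Phi_t>l^2\,2^{l(1-2r)}\Big)\le C/l^2.$$
Almost surely, then, $\Phi_t\le t^{1-2r+o(1)}$. Since $\max_B|Y(t)(B)|\le\lambda_t^{-1}\log\Phi_t$, letting $\zeta\downarrow0$ completes the proof. ∎
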